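# Effective condition numbers for space decomposition methods with memory on convex functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study space decomposition methods for smooth, strongly convex functionals in which the synchronization step minimizes over remembered directions. Suppose that an unknown coarse space of dimension $d$ would lower the condition number from $\kappa$ to $K$. We prove that a parameter-free method then reaches relative accuracy $\varepsilon$ in $O(\sqrt K(d\log\kappa+\log(1/\varepsilon)))$ iterations, the bound known for conjugate gradients on quadratic functionals. If each sublevel set is merely close to a $d$-dimensional subspace of its own, a second method needs $O(d\sqrt K\log(\kappa/\varepsilon))$ iterations, given $K$ and the minimal value. For large $d$, $K$ and $\kappa\ge d^4K^2$, both bounds are optimal in high dimension among deterministic methods that use gradients and low-dimensional minimizations. Finally, let $f\in C^2$ and let every Hessian have all but $d$ eigenvalues in a fixed interval with endpoint ratio $K$. Given the parameters, $O(d^4\sqrt K\log^4(d\kappa/\varepsilon))$ evaluations of $f$ and $\nabla f$ then suffice, however the eigenvectors vary from point to point.

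*MSC:* 65K05; 65N55; 90C25

*Keywords:* Space decomposition methods; Parallel variable distribution; Coarse spaces; Effective condition number; Convex minimization

## 1. Introduction

This paper deals with the problem
$$\min_{x\in V}f(x),\qquad V=\mathbf R^n,\tag{1.1}$$
where $f$ is strongly convex with constant $\mu$ and $\nabla f$ is Lipschitz continuous with constant $L$, both with respect to some inner product on $V$. We write $x^*$ for the minimizer, $f^*=f(x^*)$, $\kappa=L/\mu$ and
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
An *$\varepsilon$-solution* is a point $x$ with $f(x)-f^*\le\varepsilon(f(x^0)-f^*)$, where $x^0$ is the starting point. Throughout, $d\ge1$, $K\ge1$, $\kappa\ge2$ and $\varepsilon\le1/2$.

Frommer and Renaut [11] placed Schwarz methods and the parallel variable distribution method of Ferris and Mangasarian [10] in one framework. Each family has a device for passing global information. Schwarz methods use a *coarse space*, which has to be supplied. Parallel variable distribution uses *forget-me-not* directions, such as the previous step [8]. The rates in [11] gain nothing from forget-me-not directions, and its authors point out that the benefit of a coarse space is not taken into account. We ask whether the one device can replace the other: can remembered directions deliver the rate of a coarse space that the method is never told?

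For quadratic functionals the answer is classical. If all but $d$ eigenvalues exceed $L/K$, conjugate gradients need $O(\sqrt K(d\log\kappa+\log(1/\varepsilon)))$ steps [2]. The number $K$ is called the *effective condition number*, and it explains the robustness of Schwarz preconditioners for jumping coefficients [13]. The proof uses polynomials in a fixed matrix. Algebraic and adaptive constructions of coarse spaces [1,3] also rely on a fixed matrix.

For general $f$ we consider three conditions, which coincide for quadratic functionals.

**(F)** *Fixed coarse space.* There is a subspace $Z$ with $\dim Z\le d$ such that $D_f(y,x)\ge\frac L{2K}\operatorname{dist}(y-x,Z)^2$ for all $x,y$.

**(W)** *Thin sublevel sets.* For each $\Delta>0$ there is a subspace $Z_\Delta$ with $\dim Z_\Delta\le d$ such that $f(x)\le f^*+\Delta$ implies $\operatorname{dist}(x-x^*,Z_\Delta)^2\le2K\Delta/L$.

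**(S)** *Pointwise spectrum.* $f\in C^2$, and each Hessian $\nabla^2f(x)$ has at most $d$ eigenvalues below $L/K$.

We prove the following bounds for computing an $\varepsilon$-solution. An iteration consists of one sweep over the local subspaces, one gradient and one minimization over remembered directions.

| Condition | Order of the number of iterations | Result |
|---|---|---|
| (F) | $\sqrt K\,(d\log\kappa+\log(1/\varepsilon))$ | Theorem 3.1 |
| (W), $f^*$ known | $d\sqrt K\log(\kappa/\varepsilon)$ | Corollary 4.3 |
| (S), $f^*$ known | $d^{3/2}\sqrt K\log(\kappa/\varepsilon)$ | Corollary 4.5 |

The first method has no parameters. The second needs $K$, and under (S) also $d$. If $\kappa$ is known in place of $f^*$, one factor $d$ in the last two rows becomes $d+\log\kappa$. The first two rows are optimal in the oracle model and parameter range of Theorem 5.1. Theorem 4.6 dispenses with exact minimizations and also admits $d$ large eigenvalues, at the price of higher powers of $d$ and of the logarithm.

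Note that $d$ is the total dimension of the missing coarse space. The results therefore give robustness against ill-conditioning, but they do not make a one-level method scalable in the number of subdomains. We have not optimized constants, and we do not know the best power of $d$ under (S).

The convergence theory of subspace correction for convex functionals [21,22] measures the decomposition that is actually used. Robustness for nearly semicoercive problems is obtained in [17] when the kernel splits into local kernels. Gradient methods with memory are old [6], and their known guarantees [9,16,20] involve $\sqrt\kappa$. The closest results that improve on $\sqrt\kappa$ for nonquadratic functionals assume that $Z$ is known [12], that $f$ is a sum of noninteracting parts on orthogonal subspaces [15], or that the Hessian is Lipschitz continuous [14,18]. We know of no earlier bound under (F), (W) or (S) alone that is independent of $n$ and polylogarithmic in $\kappa$.

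Several tools are borrowed. Acceleration by a running sum of gradients is due to Nemirovski and Yudin [20]. The alternative between a descent step and a short approximate subgradient comes from bundle methods [23]. Determinant potentials are familiar from quasi-Newton and rescaling methods [5,7], and the comparison of widths through maximal volumes goes back to [19].

Section 2 states the two algorithms, and Sections 3 and 4 contain their convergence theory. Section 5 gives the lower bounds. The appendix collects the determinant estimates.

## 2. Space decomposition with memory

A *tilt* of $f$ is the sum of $f$ and an affine function. From the local solvers we need only a sufficient descent property, as in [11, Section 3.2].

**Definition 2.1.** A *sweep* assigns to each tilt $h$ and each $y\in V$ a point $y^+$ with
$$h(y)-h(y^+)\ge\frac1{2L}\|\nabla h(y)\|^2.\tag{2.1}$$

The gradient step $y^+=y-\nabla h(y)/L$ is a sweep. Conversely, (2.1) applied to $h=D_f(\cdot,z)\ge0$ gives
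$$D_f(y,z)\ge\frac1{2L}\|\nabla f(y)-\nabla f(z)\|^2,\tag{2.2}$$
so the constant of any sweep is a Lipschitz constant for $\nabla f$. We take this constant as $L$.

Let $V=\sum_{i=1}^mV_i$, where the sum need not be direct. Equip $V_i$ with a Euclidean norm such that $D_f(y+v,y)\le\frac12\|v\|_i^2$ for $y\in V$, $v\in V_i$. Suppose that the indices are divided into $m_c$ *colors* such that, for each color $C$, all $y$ and all $v_i\in V_i$,
$$f\Big(y+\sum_{i\in C}v_i\Big)-f(y)=\sum_{i\in C}\big(f(y+v_i)-f(y)\big).$$
This always holds with $m_c=m$, and it holds under the sparsity condition of [11, Lemma 3.7].

**Lemma 2.2.** *Equip $V$ with the norm $\|v\|^2=\min\{\sum\|v_i\|_i^2: v=\sum v_i,\ v_i\in V_i\}$, and solve the local problems exactly.*

(i) *The additive step with damping factor $1/m_c$ is a sweep with $L=m_c$.*

(ii) *The multiplicative step, taken color by color, is a sweep with $L=m_c^2$.*

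**Proof.** For a linear functional $g$ the dual norms satisfy $\|g\|^2=\sum_i\|g|_{V_i}\|_i^2$. The local minimization on $V_i$ lowers $h$ by at least $\frac12\|h'(y)|_{V_i}\|_i^2$. These gains add up within a color, and averaging over the colors gives (i) by convexity.

For (ii), let $y_0=y$, let $y_c$ be the point reached after color $c$, and put $e_c=h'(y_{c-1})-h'(y_c)$. By (i) and (2.2),
$$h(y_{c-1})-h(y_c)=D_f(y_{c-1},y_c)\ge\|e_c\|^2/(2m_c).$$
If $i$ has color $c$, then $h'(y)=e_1+\dots+e_c$ on $V_i$. Hence $\|h'(y)\|^2\le m_c\sum_c\|e_c\|^2$, and (ii) follows. □

In this norm $\nabla f$ is the derivative of $f$ multiplied by the additive Schwarz preconditioner, so it can be computed in parallel.

From now on, except in Section 5, we scale the inner product so that $L=1$ and $\mu=1/\kappa$. Transposes and determinants refer to orthonormal coordinates.

If (F) holds and $x$ minimizes $f$ on $x+Z$, then $f(x)-f^*\le\frac K2\|\nabla f(x)\|^2$. The two-level method with coarse space $Z$ would thus have convergence factor $1-1/K$. Condition (F) holds whenever $f$ is the sum of a convex quadratic with at most $d$ eigenvalues below $L/K$ and any convex functional. Taking $x=x^*$ shows that (F) implies (W).

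Condition (S) is much weaker than (F). For $0<\mu\le1$ consider
$$f(x)=\tfrac{1+\mu}2\|x\|^2-2\ln\sum_ie^{x_i}-\langle b,x\rangle .$$
The Hessian of $2\ln\sum e^{x_i}$ has norm at most $1$ and trace less than $2$, so (S) holds with $d=3$, $K=4$. However, the curvature of $f$ along each direction $e_i-e_j$ comes arbitrarily close to $\mu$. Hence (F) with $K\le\kappa/2$ forces $\dim Z\ge\lfloor n/2\rfloor/2$.

Both of our algorithms have a *basic* and an *accelerated* form. The basic forms use gradients only as linear functionals, so they do not need to know the inner product.

**ALGORITHM 1.** (*Plain variant*)

Choose $x^0$ and put $W^0=\{0\}$. For $k=0,1,\dots$

1. Compute $(x^k)^+$ by a sweep for $f$. (! local minimization)
2. Choose a subspace $W^{k+1}\supseteq W^k$ containing $(x^k)^+-x^k$ and, in the accelerated form, also $\nabla f(x^k)$.
3. Let $x^{k+1}$ minimize $f$ on $x^0+W^{k+1}$. (! synchronization)

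Step 2 may add further directions, for example the individual local corrections or the block components of forget-me-not vectors.

Condition (W) controls $f$ only at the scale of the current error $f(x)-f^*$, whereas the steps of Algorithm 1 may be far smaller. Our second algorithm tilts $f$ to force steps at the right scale. It uses the following procedure, with an integer parameter $\ell$.

**PROBE**$(x,u,W,\delta)$.

Put $h(z)=f(z)+\langle u,z-x\rangle$, $y=x$ and $\sigma=0$. For $j=1,\dots,\ell$

1. Put $S=W+\operatorname{span}\{y-x\}$. In the accelerated form, enlarge $S$ by $\sigma$.
2. Let $y_j$ minimize $h$ on $x+S$. (! synchronization)
3. Put $g_j=\nabla h(y_j)$, $\sigma\leftarrow\sigma+g_j$ and $y\leftarrow y_j^+$. (! sweep for $h$)

If finally $h(y)<f(x)-\delta$, return the *point* $y$. Otherwise return a *cut* $v$. In the accelerated form $v=\sigma/\ell$. In the basic form $v=g_j$, where $j$ minimizes $h(y_j)-h(y_j^+)$.

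**ALGORITHM 2.** (*Tilted variant*)

Choose $x=x^0$ and $\delta=\delta_0>0$ with $f(x^0)-f^*\le6\delta_0$. Put $W=\{0\}$, $u=0$, $\beta=0$. Repeatedly perform the first applicable step.

1. If $f^*$ is known and $f(x)-f^*\le3\delta$, halve $\delta$, $u$ and $\beta$. (! halving)
2. If $f^*$ is unknown and $\beta>\delta\sqrt\kappa$, halve $\delta$ and put $u=0$, $\beta=0$. (! halving)
3. Call PROBE$(x,u,W,\delta)$.
   - If it returns a cut $v$, put $u\leftarrow2v$, $\beta\leftarrow2\beta+\delta$. (! cut step)
   - If it returns $y$ with $\langle u,x-y\rangle\ge\delta/2$, put $W\leftarrow W+\operatorname{span}\{y-x\}$, $u\leftarrow u/8$, $\beta\leftarrow\beta/8$. (! memory step)
   - If it returns any other $y$, put $x\leftarrow y$, $\beta\leftarrow\beta-\delta/2$. If now $\beta<0$, put $u=0$, $\beta=0$. (! descent step)

Cut steps amplify the component of $u$ along the error $x-x^*$, as in the power method. This cannot continue for long unless $f$ decreases or a long segment in a sublevel set is found. Such segments are remembered.

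## 3. Convergence theory for the plain variant

**Theorem 3.1** (Convergence of the plain algorithm). *Assume* (F). *Put $\ell=\lceil180K\rceil$ for the basic form of Algorithm 1 and $\ell=\lceil\sqrt{180K}\rceil$ for the accelerated form. Then*
$$f(x^{T\ell})-f^*\le\kappa^{2d+1}\,2^{-T}\,(f(x^0)-f^*),\qquad T=0,1,\dots$$

**Proof.** Let $M=\ell$ in the basic form and $M=\ell^2$ in the accelerated form, so that $M\ge180K$. Put
$$g_k=\nabla f(x^k),\qquad z_t=x^{t\ell},\qquad p_t=f(z_t)-f(z_{t+1}).$$
We have $g_k\perp W^k$, and (2.1) gives $\sum_{t\ell\le k<(t+1)\ell}\|g_k\|^2\le2p_t$. If $p_t=0$ then $z_t=x^*$, so we may assume $p_0,\dots,p_T>0$. Put $r_t=p_{t+1}/p_t$ for $t<T$.

There is a convex combination $v_t$ of the gradients $g_k$, $t\ell\le k<(t+1)\ell$, with
$$v_t\perp W^{t\ell},\qquad\|v_t\|^2\le2p_t/M.\tag{3.1}$$
In the basic form take the shortest one. In the accelerated form the gradients are mutually orthogonal, and we take their mean. For each such $k$ we have $x^k-z_t\in W^k$, so convexity gives
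$$\langle g_k,z_t-z_{t+2}\rangle=\langle g_k,x^k-z_{t+2}\rangle\ge f(x^k)-f(z_{t+2})\ge p_{t+1}.\tag{3.2}$$

Since $\nabla f(z_{t+2})\perp z_t-z_{t+2}$, we have $D_f(z_t,z_{t+2})=p_t+p_{t+1}$. By (F) and strong convexity, the vector
$$w_t=\frac{z_t-z_{t+2}}{\sqrt{2K(p_t+p_{t+1})}}\in W^{(t+2)\ell}$$
satisfies $\operatorname{dist}(w_t,Z)\le1$ and $\|w_t\|^2\le\kappa$. If $r_t\ge1/2$, then (3.1) and (3.2) yield
$$\frac{\langle v_t,w_t\rangle^2}{\|v_t\|^2}\ge\frac M{4K}\,\frac{r_t^2}{1+r_t}\ge15r_t\ge2e^2r_t.\tag{3.3}$$

Let $\mathcal T$ be the set of even $t<T$ with $r_t\ge1/2$. For $s<t$ in $\mathcal T$ we have $v_t\perp w_s$. Add the matrices $w_tw_t^{\mathrm T}$, $t\in\mathcal T$, to the identity in increasing order. Lemma A.1, (3.3) and Lemma A.2(i) give
$$\prod_{t\in\mathcal T}2e^2r_t\le\det\Big(I+\sum_{t\in\mathcal T}w_tw_t^{\mathrm T}\Big)\le\kappa^de^{2|\mathcal T|}.$$
Thus $\prod_{t\in\mathcal T}2r_t\le\kappa^d$. The same holds for the odd indices with $r_t\ge1/2$, and all remaining factors $2r_t$ are less than $1$. Therefore $2^Tp_T/p_0\le\kappa^{2d}$. Finally, $p_0\le f(x^0)-f^*$ and $f(z_T)-f^*\le\frac\kappa2\|g_{T\ell}\|^2\le\kappa p_T$. □

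Algorithm 1 involves neither $d$ nor $K$, so the estimate holds for all admissible pairs at once. After a delay, the method converges at the order of rate of any coarse space that could have been supplied.

## 4. Convergence theory for the tilted variant

### 4.1. The tilted algorithm

**Lemma 4.1.** *Let $M=\ell$ in the basic form and $M=\ell^2$ in the accelerated form. Every cut satisfies*
$$v\perp W,\qquad\|v\|^2\le2\delta/M,\qquad h(z)\ge f(x)-2\delta+\langle v,z-x\rangle\quad\text{for all }z.\tag{4.1}$$

**Proof.** The values of $h$ decrease during the probe from $h(x)=f(x)$, by at most $\delta$ in total. By (2.1), the gradient selected in the basic form has $\|g_j\|^2\le2\delta/\ell$. In the accelerated form each $g_j$ is orthogonal to the sum of its predecessors, so $\|\sigma\|^2=\sum\|g_j\|^2\le2\delta$. Each $g_j$ is orthogonal to $W$ and to $y_j-x$, whence
$$h(z)\ge h(y_j)+\langle g_j,z-x\rangle\ge f(x)-\delta+\langle g_j,z-x\rangle .$$
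These last two properties pass to convex combinations. □

The spare $\delta$ in (4.1) is reserved for Section 4.3.

**Theorem 4.2** (Convergence of the tilted algorithm). *Assume* (W), *and let all cuts satisfy* (4.1) *with $M\ge2^{16}K$. For $J\ge1$ put*
$$N=d\ln(4^J\kappa),\qquad\Lambda=\log_2(2+2\sqrt\kappa).$$
*Algorithm 2 performs its $J$th halving after at most $4N+24J+\Lambda$ probes if $f^*$ is known, and after at most $4N+24J+J\Lambda$ probes otherwise. At that moment $f(x)-f^*\le6\delta_02^{-J}$ and $\dim W\le N$.*

**Proof.** We consider any initial part of the run with fewer than $J$ halvings.

*Step 1: invariants.* The point $x$ changes only in descent steps, and there
$$f(y)=h(y)+\langle u,x-y\rangle<f(x)-\delta/2.\tag{4.2}$$
We show by induction that

(a) $f(x)-f^*\le6\delta$,

(b) $\|u\|^2\le8\delta/M$,

(c) $\langle u,x-x^*\rangle\ge\beta$, provided that $f^*$ is known or $f(x)-f^*>3\delta$.

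Cut steps establish (b) by (4.1), and the other steps preserve it. Memory steps, descent steps and halvings preserve the inequality in (c) by construction. For a cut step taken when $f(x)-f^*>3\delta$, (4.1) with $z=x^*$ gives
$$\langle v,x-x^*\rangle\ge\langle u,x-x^*\rangle+f(x)-f^*-2\delta\ge\beta+\delta,$$
so the inequality is preserved again. If $f^*$ is known, all cut steps are of this kind. If $f^*$ is unknown and $f(x)-f^*>3\delta$ holds now, then it has held since $\delta$ received its present value, when $u=0$ and $\beta=0$. This proves (c).

By (a), (b) and strong convexity,
$$\|u\|\,\|x-x^*\|\le\sqrt{8\delta/M}\,\sqrt{12\kappa\delta}\le\delta\sqrt\kappa.\tag{4.3}$$
If $f^*$ is unknown, $\beta>\delta\sqrt\kappa$ therefore implies $f(x)-f^*\le3\delta$. Thus both kinds of halving preserve (a). We also see that in both versions $\beta\le\delta\sqrt\kappa$ before every probe.

*Step 2: there are at most $N$ memory steps.* In the $i$th memory step let $\delta^{(i)}$ be the value of $\delta$, and put
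$$w_i=\frac{\delta}{2\langle u,x-y\rangle}\,(y-x).$$
Then $\langle u,w_i\rangle=-\delta/2$, and $x+w_i$ lies between $x$ and $y$. Since $f(y)-f(x)<\langle u,x-y\rangle$, convexity gives $f(x+w_i)\le f(x)+\delta/2$. By (a), $w_i$ is a difference of two points at which $f\le f^*+8\delta^{(i)}$.

At any later time put $c_i=\delta/\delta^{(i)}\le1$. Contracting those two points toward $x^*$ by the factor $c_i$ shows that $c_iw_i$ is a difference of two points at which $f\le f^*+8\delta$. By (W) and strong convexity, the vectors $\hat w_i=c_iw_i/(8\sqrt{K\delta})$ therefore satisfy
$$\operatorname{dist}(\hat w_i,Z_{8\delta})\le1,\qquad\|\hat w_i\|^2\le\kappa .$$
Define
$$G=\sum_ic_i\hat w_i\hat w_i^{\mathrm T},\qquad\Phi=\ln\det(I+G)-2\sum_ic_i .$$
Initially $\Phi=0$, and always $\Phi\le d\ln\kappa$ by Lemma A.2(i). A halving replaces $G$ by $G/4$ and each $c_i$ by $c_i/2$. By Lemma A.2(ii) it lowers $\Phi$ by at most $d\ln4$.

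We claim that at all times
$$\langle u,(I+G)u\rangle\le\gamma:=\frac{\delta}{6400K}.\tag{4.4}$$
After a cut step $u\perp W$, so $Gu=0$ and (4.4) follows from (b). A memory step adds $\langle u,\hat w_i\rangle^2=25\gamma$ to the left side and then divides it by $64$. A halving divides the left side by at least $4$ and the right side by $2$. A descent step leaves $u$ unchanged or sets it to zero. This proves the claim.

By (4.4) and Lemma A.1, a memory step multiplies $\det(I+G)$ by at least $26$. It thus raises $\Phi$ by at least $\ln26-2>1$. Cut and descent steps do not change $\Phi$. Hence there are at most $d\ln\kappa+Jd\ln4=N$ memory steps.

*Step 3: the remaining steps.* By (a) and (4.2), there are at most $12$ descent steps for each value of $\delta$, and at most $12J$ altogether. By Step 1, $\psi=\log_2(1+\beta/\delta)$ stays in $[0,\Lambda]$. A cut step raises $\psi$ by exactly $1$. A memory step lowers it by at most $3$, and a descent step by at most $1$. A halving leaves $\psi$ unchanged if $f^*$ is known and resets it to $0$ otherwise. The number of cut steps is therefore at most $3N+12J+\Lambda$ in the first case and $3N+12J+J\Lambda$ in the second.

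Adding the three counts bounds the number of probes, so the $J$th halving does occur. The error bound is (a). □

The proof uses only (4.1), (W) and strong convexity with constant $1/\kappa$.

**Corollary 4.3.** *Under* (W), *the accelerated form with $\ell=\lceil256\sqrt K\rceil$ computes an $\varepsilon$-solution with*
$$O\big(d\sqrt K\log(\kappa/\varepsilon)\big)$$
*sweeps and synchronizations if $f^*$ is known, and with $O((d+\log\kappa)\sqrt K\log(\kappa/\varepsilon))$ otherwise. The synchronization spaces have dimension $O(d\log(\kappa/\varepsilon))$. The same holds for the basic form with $\ell=\lceil2^{16}K\rceil$ and $K$ in place of $\sqrt K$.*

**Proof.** Take $6\delta_0=\kappa\,(f(x^0)-f((x^0)^+))$. By (2.1) and strong convexity, this number lies between $f(x^0)-f^*$ and $\kappa(f(x^0)-f^*)$. Apply Theorem 4.2 with $J=\lceil\log_2(\kappa/\varepsilon)\rceil$. □

### 4.2. Spectral conditions

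Under (S) the directions of small curvature may differ from point to point. Convexity nevertheless forces each sublevel set to be thin.

**Theorem 4.4** (From spectra to widths). *Let $\varphi\in C^2(V)$ be strongly convex with minimizer $x^*$, and let each Hessian have at most $d$ eigenvalues below $\lambda>0$. For every $\Delta>0$ there is a subspace $Z$ with $\dim Z\le2d$ such that*
$$\varphi(x)\le\varphi(x^*)+\Delta\quad\Longrightarrow\quad\operatorname{dist}(x-x^*,Z)^2\le4400\,d\Delta/\lambda .$$

**Proof.** We may assume $x^*=0$, $\varphi(0)=0$ and $n>2d$. The set $\mathcal L=\{\varphi\le\Delta\}$ is a compact convex neighborhood of $0$. Let $\omega_j>0$ be the largest $j$-dimensional volume of a parallelepiped spanned by $j$ vectors of $\mathcal L$. Every point of $\mathcal L$ lies within distance $\omega_{j+1}/\omega_j$ of the span of a maximizing $j$-tuple. The product of these ratios for $d\le j<2d$ is $\omega_{2d}/\omega_d$, so it suffices to prove
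$$\omega_{2d}^2\le(4400\,d\Delta/\lambda)^d\,\omega_d^2.\tag{4.5}$$

Put $p=2d$, and let the columns of $U\in\mathbf R^{n\times p}$ lie in $\mathcal L$ and attain $\omega_p$. For $t\in(0,1)^p$ we have $Ut/p\in\mathcal L$. The function
$$\chi(t)=\varphi(Ut/p)+\frac\Delta p\sum_{j=1}^p\ln\sin\pi t_j$$
tends to $-\infty$ at the boundary, so it has an interior maximizer $t$. Put $s_j=\sin\pi t_j$. From $\chi(t)\ge\chi(\frac12,\dots,\frac12)\ge0$ we obtain $\prod s_j\ge e^{-p}$. With $A=\nabla^2\varphi(Ut/p)$ and $\tilde U=U\operatorname{diag}(s_j)$, the condition $\nabla^2\chi(t)\preceq0$ reads
$$\tilde U^{\mathrm T}A\tilde U\preceq\pi^2p\Delta\,I.$$

Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $\tilde U$. The vectors $c$ for which $\tilde Uc$ is orthogonal to the eigenvectors of $A$ with eigenvalues below $\lambda$ form a subspace of codimension at most $d$. On it $\lambda\|\tilde Uc\|^2\le\pi^2p\Delta\|c\|^2$, so $\sigma_{d+1}^2\le2\pi^2d\Delta/\lambda$. Further, $\sigma_1^2\cdots\sigma_d^2$ is at most the sum of the principal $d\times d$ minors of $\tilde U^{\mathrm T}\tilde U$, hence at most $4^d\omega_d^2$. Altogether
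$$e^{-4d}\omega_{2d}^2\le\det(\tilde U^{\mathrm T}\tilde U)\le4^d\omega_d^2\,(2\pi^2d\Delta/\lambda)^d .$$
Since $8\pi^2e^4<4400$, (4.5) follows. □

Combining this with Corollary 4.3 gives the next result.

**Corollary 4.5.** *Condition* (S) *implies* (W) *with parameters $2d$ and $2200\,dK$. With the corresponding $\ell$, the accelerated form of Algorithm 2 needs $O(d^{3/2}\sqrt K\log(\kappa/\varepsilon))$ sweeps and synchronizations if $f^*$ is known, and $O((d+\log\kappa)\sqrt{dK}\log(\kappa/\varepsilon))$ otherwise.*

### 4.3. Inexact synchronization and large eigenvalues

We now count every evaluation of $f$ and $\nabla f$, including those spent on synchronization. Other arithmetic is not counted.

**Theorem 4.6** (First-order complexity). *Let $K\le\kappa$, and let the constants below be known. The value $f^*$ need not be known.*

(i) *Under* (W), *an $\varepsilon$-solution can be computed with $O(d^2\sqrt K\log^4(\kappa/\varepsilon))$ evaluations.*

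(ii) *Let $f\in C^2$ and $0<\mu\le L/K\le L\le\bar L$, and in this part put $\kappa=\bar L/\mu$. Suppose that each Hessian has all its eigenvalues in $[\mu,\bar L]$ and all but $d$ of them in $[L/K,L]$. Then $O(d^4\sqrt K\log^4(d\kappa/\varepsilon))$ evaluations suffice.*

**Proof.** With $L=1$, in both cases $f$ is strongly convex with constant $1/\kappa$ and $\nabla f$ has Lipschitz constant at most $\kappa$. We run Algorithm 2 with $6\delta_0=\kappa\|\nabla f(x^0)\|^2/2$ and $J=\lceil\log_2(\kappa^2/\varepsilon)\rceil$, modifying only the probe.

*Inexact synchronization.* Put $\eta=\delta/\ell$ and let $\Pi$ be the orthogonal projection onto $S$. From the current point $y\in x+S$ we compute $y'\in x+S$ with
$$h(y')\le h(y),\qquad\|\Pi\nabla h(y')\|^2\le2\eta/\kappa .$$
We use $g=(I-\Pi)\nabla h(y')$ in place of the gradient. Then $g\perp S$ and $\|g\|\le\|\nabla h(y')\|$. Strong convexity absorbs the term $\Pi\nabla h(y')$ and gives
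$$h(z)\ge h(y')-\eta+\langle g,z-x\rangle\quad\text{for all }z.\tag{4.6}$$

To bound the cost, note that (a), (b) and (4.3) imply
$$h(x)-\min h\le6\delta+\|u\|\|x-x^*\|+\kappa\|u\|^2/2\le8\kappa\delta .$$
The minimizer of $h$ on $x+S$ thus lies in the ball of radius $4\kappa\sqrt\delta$ about $y$ in $x+S$. On this ball $h$ varies by at most $32\kappa^3\delta$, and an error $\eta/\kappa^2$ in the value of $h$ is sufficient. After $k$ evaluations in dimension $s$, the best point of the center of gravity method has error at most $(1-1/e)^{k/s}$ times the variation [4, Theorem 2.1]. Its first point is $y$. One synchronization therefore costs $O((1+\dim S)\log(\kappa\ell))$ evaluations.

*Part* (i). Use the accelerated probe with the gradient step as sweep. By (4.6), the proof of Lemma 4.1 still gives (4.1). There are $O(d\log^2(\kappa/\varepsilon))$ probes, each with $O(\sqrt K)$ synchronizations in dimension $O(d\log(\kappa/\varepsilon))$. This proves (i).

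*Part* (ii). Replace the $j$th pass of the accelerated probe by the following. Start from the current point $\bar y$ and $S=W+\operatorname{span}\{\bar y-x,\sigma\}$. Perform $4d+2$ inexact synchronizations in succession, enlarging $S$ after each by the resulting vector $g$. These vectors are mutually orthogonal. Let $g_j$ be the shortest, and add it to $\sigma$. No sweep is performed.

Let $p_j$ be the decrease of $h$ in this pass, and define
$$\varphi(g)=\sup_z\{\langle g,z-\bar y\rangle-h(z)+h(\bar y)\}.$$
By (4.6), all $4d+2$ vectors satisfy $\varphi(g)\le p_j+\eta$. The function $\varphi$ is a tilt of the convex conjugate of $h$. It is $C^2$ and strongly convex, with minimum $0$ at $\nabla h(\bar y)$. Its Hessians are inverses of Hessians of $f$, so each has at most $d$ eigenvalues below $1$.

By Theorem 4.4, our vectors have squared distance at most $4400\,d(p_j+\eta)$ from a linear subspace $Y$ with $\dim Y\le2d+1$. Among $4d+2$ mutually orthogonal vectors, one has at most half of its squared norm in $Y$. Hence
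$$\|g_j\|^2\le8800\,d\,(p_j+\eta).$$
If the probe returns a cut, then $\sum_j(p_j+\eta)\le2\delta$, and $v=\sigma/\ell$ satisfies (4.1) with $M=\ell^2/(8800\,d)$.

Theorem 4.4, applied to $f$ itself, gives (W) with parameters $2d$ and $2200\,dK$. Theorem 4.2 thus applies with $\ell=O(d\sqrt K)$. There are $O(d\log^2(\kappa/\varepsilon))$ probes, each with $O(d^2\sqrt K)$ synchronizations, and each synchronization costs $O(d\log^2(d\kappa/\varepsilon))$ evaluations. □

## 5. Lower bounds

Fix any integer $\nu$. In each step, a *subspace method* names an affine subspace of dimension at most $\nu$ and is told $f$ and $\nabla f$ on all of it. The method is deterministic, starts at $0$, and may know $f^*$ and all constants. For large $\nu$ this covers both of our algorithms with the gradient step as sweep.

**Theorem 5.1** (Optimality). *There is an absolute constant $c>0$ with the following property. Let $d\ge6$, $K\ge2000$, $\kappa\ge d^4K^2$, $\varepsilon\le1/4$, and let the dimension be sufficiently large. To compute an $\varepsilon$-solution, every subspace method needs in the worst case at least*

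(i) *$c\sqrt K\,(d\ln\kappa+\ln(1/\varepsilon))$ steps under* (F), *even for quadratic functionals;*

(ii) *$c\,d\sqrt K\ln(\kappa/\varepsilon)$ steps under* (W).

Thus the factor $d$ multiplies $\ln(1/\varepsilon)$ when the coarse space may change with the level, but not when it is fixed. The proof occupies the rest of this section.

We begin with the standard reduction from [20]. Let $E_k\subseteq\mathbf R^n$ be the span of the first $k$ unit vectors, and suppose that $\nabla f(E_k)\subseteq E_{k+1}$ for all $k<n$. In a larger space consider
$$F(x)=f(U^{\mathrm T}x)+\tfrac L2\|x-UU^{\mathrm T}x\|^2,$$
where $U$ has orthonormal columns. Choose the $j$th column in step $j$, orthogonal to all points named up to and including that step. The answer in step $j$ then depends only on the first $j$ columns. After $k$ steps choose the remaining columns orthogonal to all named points and to the output $x$, so that $U^{\mathrm T}x\in E_k$. Passing from $f$ to $F$ preserves (F) and increases $K$ in (W) by at most $1$. It therefore suffices to bound $f-f^*$ from below on $E_k$.

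### 5.1. Quadratic functionals

Let $0<\theta\le1/2$ and $q=1-\theta$, so that $q\ge e^{-2\theta}$. Take $c_1,\dots,c_{n+1}>0$ with ratios $\rho_j=c_{j+1}/c_j\in\{q,1/q\}$, and define
$$(Bx)_j=x_j-\rho_jx_{j+1},\qquad j=1,\dots,n,\qquad x_{n+1}=0.$$
Then $\|B\|\le3$ and $x_i=\sum_{j\ge i}(c_j/c_i)(Bx)_j$. Call a maximal index interval with constant $\rho_j$ a *run*. We have
$$\|Bx\|\ge\theta\|x\|\quad\text{if $x$ vanishes at the first index of every run.}\tag{5.1}$$
Indeed, on each run the vectors $(x_j)$ and $(x_{j+1})$ then have equal norm, and $|1-\rho_j|\ge\theta$. The *sawtooth of length $r$* is the sequence with $c_1=q^r$ and alternately increasing and decreasing runs of length $r$. Its terms lie in $[q^r,1]$.

**Proof of Theorem 5.1(i).** Take $L=9$, $\theta=3/\sqrt K$ and $f(x)=\frac12\|Bx\|^2-c_1x_1$. Then $\nabla f(E_k)\subseteq E_{k+1}$ and $f(x)-f^*=\frac12\sum_j((Bx)_j-c_j)^2$. For $x\in E_k$ this gives
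$$\frac{f(x)-f^*}{f(0)-f^*}\ge\frac{\sum_{k<j\le n}c_j^2}{\sum_{j\le n}c_j^2}.\tag{5.2}$$

First let all $\rho_j=q$. Then $\|Bx\|\ge\theta\|x\|$ for every $x$, so the condition number is at most $K$. For $n\ge2k$ the ratio (5.2) is at least $q^{2k}/2$. With $n$ large, an $\varepsilon$-solution requires $k\ge\ln(1/\varepsilon)/(8\theta)$.

Next take the sawtooth with $r=\lfloor\ln\kappa/(12\theta)\rfloor$ and $n=2\lfloor d/2\rfloor r$. By (5.1), at most $d$ eigenvalues of $B^{\mathrm T}B$ lie below $\theta^2=L/K$, so (F) holds. The condition number is at most
$$9\|B^{-1}\|^2\le9n^2q^{-2r}\le d^2K(\theta r)^2e^{4\theta r}\le d^2Ke^{6\theta r}\le\kappa .$$
Since $c_j=c_{n+2-j}$ and $c_1$ is the smallest term, (5.2) is at least $1/2$ for $k\le n/2$. The number $n/2$ is of order $d\sqrt K\ln\kappa$. The larger of the two bounds gives (i). □

### 5.2. Coarse spaces that change with the level

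We use a long sawtooth and add penalty terms so that only a few teeth have small curvature at any one level.

**Proof of Theorem 5.1(ii).** Put $\theta=\sqrt{500/K}$, $s=\lfloor d/6\rfloor$ and $\tau=q^{1/s}$. Take the sawtooth whose length $r$ is the least integer with $P:=q^{-r}\ge2s/\theta$. Then
$$4\le P\le4s/\theta,\qquad 1/P\le c_j\le1,\qquad\tau\ge1/2,\qquad1-\tau\ge\theta/s\ge2/P.$$
Put $\mu=P^{-4}$ and $L=11$, and note that $L/\mu\le d^4K^2\le\kappa$. Define $x^*$ and $b$ by
$$(Bx^*)_j=c_j\tau^j,\qquad b_j=c_j\tau^{j-1}(1-\tau)-\mu x_j^* .$$
The formula for $B^{-1}$ gives $c_j\tau^j\le x_j^*\le P^2\tau^j/2$, and hence
$$P^{-2}\tau^j\le b_j\le x_j^*\le P^2\tau^j.\tag{5.3}$$
Let
$$f(x)=\tfrac12\|Bx\|^2-c_1x_1+\tfrac\mu2\|x\|^2+\tfrac12\sum_j\operatorname{dist}\big(x_j,[0,x_j^*-b_j]\big)^2 .$$
This functional has the constants $\mu$ and $L$, and $\nabla f(E_k)\subseteq E_{k+1}$. At $x^*$ the first three terms have gradient $-b$ and the last has gradient $b$, so $x^*$ is the minimizer. Therefore
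$$f(x^*+e)-f^*=\tfrac12\|Be\|^2+\tfrac\mu2\|e\|^2+\sum_j\psi_j(e_j),$$
where $\psi_j(0)=\psi_j'(0)=0$, $\psi_j''=0$ on $(-x_j^*,-b_j)$, and $\psi_j''=1$ outside its closure. In particular $t^2\le4\psi_j(t)+2(x_j^*)^2$ for all $t$, and $t^2=2\psi_j(t)$ whenever $\psi_j(t)<b_j^2/2$.

We verify (W). Let $f(x^*+e)\le f^*+\Delta$ and
$$\mathcal I=\{j:\ P^{-3}\sqrt\Delta<\tau^j\le P^3\sqrt\Delta\}.$$
By (5.3), indices with $\tau^j>P^3\sqrt\Delta$ have $b_j^2>2\Delta$. Indices with $\tau^j\le P^{-3}\sqrt\Delta$ contribute at most $\Delta$ to $\|x^*\|^2$. Write $e=e'+e''$ with $e'$ supported in $\mathcal I$ and $e''$ outside it. It follows that $\|e''\|^2\le6\Delta$ and
$$\|Be'\|\le\sqrt{2\Delta}+3\sqrt{6\Delta}\le9\sqrt\Delta .$$

The interval $\mathcal I$ has at most $6sr$ elements, so at most $6s\le d$ runs begin in it. By (5.1), the restriction of $B$ to vectors supported in $\mathcal I$ has at most $d$ singular values below $\theta$. Let $Z_\Delta$ be spanned by the corresponding right singular vectors. Then
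$$\operatorname{dist}(e,Z_\Delta)^2\le81\Delta/\theta^2+6\Delta\le83\Delta/\theta^2\le2(K-1)\Delta/L .$$

Finally, $f(0)-f^*\le\frac L2\|x^*\|^2\le P^6$, while for $x\in E_k$ with $k<n$
$$f(x)-f^*\ge\psi_{k+1}(-x_{k+1}^*)\ge b_{k+1}^2/2\ge P^{-6}e^{-4\theta k/s}.$$
If $\varepsilon\le P^{-24}$ and $n$ is large, an $\varepsilon$-solution thus requires $k\ge s\ln(1/\varepsilon)/(8\theta)$, which is of order $d\sqrt K\ln(1/\varepsilon)$. Otherwise $\ln(1/\varepsilon)\le6\ln\kappa$. In both cases (ii) follows by combining this with (i), since (F) implies (W). □

## Appendix A. Auxiliary results

**Lemma A.1** (Rank-one update). *If $H$ is symmetric positive definite and $u\ne0$, then*
$$\frac{\det(H+ww^{\mathrm T})}{\det H}\ge1+\frac{\langle u,w\rangle^2}{\langle u,Hu\rangle}.$$

**Proof.** The left side equals $1+\langle w,H^{-1}w\rangle$. Apply the Cauchy–Schwarz inequality. □

**Lemma A.2** (Vectors close to a subspace). *Let $\dim Z\le d$, $\operatorname{dist}(w_i,Z)\le1$, $\|w_i\|^2\le\kappa$ and $c_i\ge0$. Put $G=\sum c_iw_iw_i^{\mathrm T}$ and $s=\sum c_i$. Then*

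(i) $\ln\det(I+G)\le d\ln\kappa+2s$,

(ii) $\ln\det(I+G)-\ln\det(I+G/4)\le d\ln4+s$.

**Proof.** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $G$, and let $Q$ be the orthogonal projection onto $Z^\perp$. Then $\sum_j\lambda_j\le\kappa s$, and Ky Fan's principle gives $\sum_{j>d}\lambda_j\le\operatorname{tr}(QG)\le s$. The indices $j>d$ thus contribute at most $s$ to either left side. For $j\le d$ use $\ln(1+\lambda_j)\le\ln\kappa+\lambda_j/\kappa$ in (i), and $1+\lambda_j\le4(1+\lambda_j/4)$ in (ii). □
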